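\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newcommand{\sL}{\mathcal L}
\newcommand{\sK}{\mathcal K}
\newcommand{\sO}{\mathcal O}
\newcommand{\sA}{\mathcal A}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\dual}[1]{\left\langle #1 \right\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Riccati Gains without Uniform Exponential Stabilizability]{On the Approximation of Riccati Feedback Gains for Trace-Class Weights without Uniform Exponential Stabilizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cheung bounded the error in the approximation of operator-valued Riccati equations by the error of the approximating semigroups. On an infinite horizon this estimate needs the approximations to decay exponentially at a common rate, which standard finite elements for damped waves may fail to do. We show that, for the feedback gain, the approximations need not decay at all. Suppose that the state weight $C^*C$ is of trace class, the control operator is bounded, the terminal weight is zero, the exact semigroup $S$ is exponentially stable, and the approximations $S_n$ are contractions. Then the error of the gain is at most a constant times $\sup_{t\ge0}\|(S_n(t)-S(t))C^*\|_{\HS}$ once this quantity is small. The bound is uniform in the horizon, and it passes to the minimal solutions of the algebraic equations whenever these exist. It holds even though the approximate Riccati operators themselves may diverge. Contractivity can be relaxed to a uniform functional calculus bound, and there are versions for polynomially decaying systems and for unstable systems that are stabilizable and detectable. Examples show that the rate is sharp, that the trace-class condition cannot be weakened, and that uniform boundedness of $S_n$ is not enough. As an application, unmodified finite elements of degree $r$ for a boundary-damped wave equation give gains of accuracy $O(h^r)$ for smooth weights.
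\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Linear quadratic regulators and Kalman filters for partial differential equations are designed by solving a Riccati equation for a discretized model. What is kept from the computation is the feedback gain. This paper asks how accurate that gain is when the discretization does not reproduce the long-time behavior of the system.

We study the time-dependent equation
\begin{equation}\label{eq:DRE}
\frac{d\Sigma}{dt}=A\Sigma+\Sigma A^*-\Sigma BB^*\Sigma+C^*C,\qquad \Sigma(0)=\Sigma_0,
\end{equation}
and the time-independent equation
\begin{equation}\label{eq:ARE}
A\Sigma_\infty+\Sigma_\infty A^*-\Sigma_\infty BB^*\Sigma_\infty+C^*C=0.
\end{equation}
Here $A$ generates a $C_0$-semigroup $S(t)$ on a Hilbert space $H$, and $B:U\to H$ and $C:H\to Y$ are bounded. We write $F=C^*C$ and $G=BB^*$. The gains are $\sK(t)=B^*\Sigma(t)$ and $\sK_\infty=B^*\Sigma_\infty$. Replacing $A$ by a generator $A_n$ on a subspace $H_n$ gives approximations $S_n$, $\Sigma_n$, $\Sigma_{\infty,n}$, $\sK_n$ and $\sK_{\infty,n}$.

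\subsection{Earlier Approximation Theory}
The classical convergence theory for \eqref{eq:ARE} is due to Gibson \cite{Gibson}, Banks and Kunisch \cite{BK}, and Ito \cite{Ito}; see \cite{Trelat} for a survey. Besides strong convergence of the semigroups and their adjoints, it asks that the approximate systems be exponentially stabilizable uniformly in $n$. For parabolic problems this is usually true, and convergence rates are available in \cite{Ito,KK,LT,BC}. A fully discrete estimate for \eqref{eq:DRE} with an analytic semigroup was recently obtained in \cite{HSA}.

The work closest to ours is that of Cheung \cite{Cheung}, who treats general $C_0$-semigroups. Assuming that $F$, $G$ and $\Sigma_0$ map into a compactly embedded space $K$, he bounds $\norm{\Sigma_n(t)-\Sigma(t)}$ on bounded intervals by $\sup_t\norm{S_n(t)-S(t)}_{\sL(K,H)}$. For exponentially stable $S$ and $S_n$ he states
\begin{equation}\label{eq:Cheung}
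\norm{\Sigma_{\infty,n}-\Sigma_\infty}\le c\int_0^\infty e^{-\alpha t}\norm{S_n(t)-S(t)}_{\sL(K,H)}\,dt.
\end{equation}
Estimates for the gains are then deduced from those for the Riccati operators. The stability of $S_n$ in \eqref{eq:Cheung} has to be understood as uniform in $n$, since otherwise the example in \S\ref{sec:diag} contradicts the estimate.

For hyperbolic problems, uniformity is a real restriction. Banks, Ito and Wang \cite{BIW} observed that the usual discretizations of a boundary-damped wave equation lose it, and \cite{LLZ} gives a recent example with interior damping. The established remedy is to change the scheme, for instance by using mixed elements \cite{BIW} or by adding numerical viscosity \cite{RTT}. In another direction, Oostveen, Curtain and Ito \cite{OCI} prove convergence of the Riccati operators for a class of strongly stabilizable systems, and Zwart, Morris and Iftime \cite{ZMI} give conditions for convergence of the cost for asymptotically stabilizable systems. Any argument that passes through strong convergence of $\Sigma_{\infty,n}$ is confined, by the uniform boundedness principle, to cases where $\sup_n\norm{\Sigma_{\infty,n}}<\infty$.

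\subsection{Contributions of This Paper}
We estimate the gain directly. In its simplest form, the main result (Theorems \ref{thm:main} and \ref{thm:ARE}) assumes that
\begin{enumerate}
\item $F$ is of trace class and $\Sigma_0=0$;
\item $S$ is exponentially stable;
\item each $S_n$ is a contraction semigroup.
\end{enumerate}
With $\eps_n=\sup_{t\ge0}\norm{(S_n(t)-S(t))C^*}_{\HS}$ sufficiently small, it states that
\begin{equation}\label{eq:intro}
\sup_{\tau\ge0}\norm{\sK_n(\tau)-\sK(\tau)}\le c\,\eps_n,\qquad
\norm{\sK_{\infty,n}-\sK_\infty}\le c\,\eps_n .
\end{equation}
The second bound refers to minimal nonnegative solutions and holds whenever the approximate equation has one. Strong convergence of $S_n$ on bounded intervals is enough to give $\eps_n\to0$. If $C^*$ is Hilbert--Schmidt into $K$, then $\eps_n\le c\sup_t\norm{S_n(t)-S(t)}_{\sL(K,H)}$, so rates follow from semigroup estimates as in \cite{Cheung}.

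Thus uniform exponential stability, stabilizability and detectability of the approximations are all dropped, and so is compactness of $G$. We are not aware of an earlier infinite-horizon error estimate for the gain in this generality. The full result also includes the following.
\begin{itemize}
\item Condition (2) can be replaced by $\norm{S(t)C^*}_{\HS}=O(t^{-\gamma})$ with $\gamma>2$. It can also be replaced by stabilizability and detectability of the exact system. In that case (3) and $\eps_n$ refer to the semigroups after a Hilbert--Schmidt feedback.
\item Condition (3) can be replaced by a functional calculus bound. This bound holds both for contractions and for uniformly exponentially stable families.
\item Even without (3), the Riccati operators satisfy $-c\eps_n\le\Sigma_n(\tau)-\Sigma(\tau)\le c(\eps_n+\tau\eps_n^2)$.
\end{itemize}

The result is sharp in several ways. Under (1)--(3) the rate in \eqref{eq:intro} can be attained while $\norm{\Sigma_{\infty,n}}\to\infty$. For every weight $F$ of infinite trace there is a convergent contractive scheme whose gains diverge. Finally, within a class of uniformly bounded block schemes, a uniform functional calculus bound is necessary as well as sufficient.

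The proof rests on a simple observation. The gain is determined by the optimal trajectories that start in the range of $B$. By a finite-horizon form of Kalman's return difference identity \cite{Kalman}, the outputs of these trajectories have uniformly bounded Fourier transforms, however slowly they decay. The functional calculus turns this bound into control of the long-time part of the error.

For completeness we also prove estimates of Cheung's form for the full Riccati operator, on bounded intervals or under uniform exponential stability, for arbitrary bounded $B$ and $C$ (Propositions \ref{prop:finite} and \ref{prop:stable}). All coefficients in this paper are constant in time.

\subsection{Organization of the Paper}
Section \ref{sec:setting} fixes the setting and the hypotheses. Sections \ref{sec:td} and \ref{sec:ti} treat the time-dependent and time-independent equations. Section \ref{sec:model} applies the results to damped waves and gives the sharpness examples. Two auxiliary estimates are proved in the appendices.

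\section{Problem Setting}\label{sec:setting}
This section recalls the control problem behind \eqref{eq:DRE} and states our hypotheses.

\subsection{Notation}
Hilbert spaces are separable and complex; real problems are covered by complexification. Inner products $(\cdot,\cdot)$ are linear in the first argument. We write $|\cdot|$ for the norm of a vector, $\norm\cdot$ for the operator norm, and $\norm\cdot_{\HS}$ for the Hilbert--Schmidt norm. The inner product of a vector-valued space $L^2(0,\tau)$ is $\dual{\cdot,\cdot}$. Integrals of operators are strong integrals. Functions defined on an interval are extended by zero, and $\widehat f(\omega)=\int e^{-i\omega t}f(t)\,dt$.

\subsection{Riccati Equations and Their Approximation}
Let $\Sigma_0\ge0$ be bounded. For $\phi\in H$ and $u\in L^2(0,\tau;U)$, consider the state and cost
\begin{equation}\label{eq:LQ}
x(t)=S^*(t)\phi+\int_0^tS^*(t-s)Bu(s)\,ds,\qquad
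\int_0^\tau\bigl(|Cx|^2+|u|^2\bigr)dt+(\Sigma_0x(\tau),x(\tau)).
\end{equation}
We use the following standard facts \cite[Parts IV and V]{BDDM}, \cite[Chapter 6]{CZ}.
\begin{enumerate}
\item[(R1)] Equation \eqref{eq:DRE} has a unique strongly continuous nonnegative mild solution, and the minimal cost is $(\Sigma(\tau)\phi,\phi)$. The optimal control is unique and linear in $\phi$, and it satisfies $u(t)=-B^*\Sigma(\tau-t)x(t)$. Its restriction to $[s,\tau]$ is optimal for the initial state $x(s)$.
\item[(R2)] Let $\Sigma_0=0$. Equation \eqref{eq:ARE}, understood weakly on $\mathcal D(A^*)$, has a bounded nonnegative solution if and only if $\sup_\tau\norm{\Sigma(\tau)}<\infty$. In that case $\Sigma(\tau)$ converges strongly to the minimal such solution, denoted $\Sigma_\infty$. If in addition $A^*-NC$ is exponentially stable for some bounded $N$, then there is no other nonnegative solution and $A^*-B\sK_\infty$ is exponentially stable.
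\end{enumerate}

Let $H_n\subset H$ be closed subspaces with orthogonal projections $\pi_n$, and let $A_n$ generate a $C_0$-semigroup on $H_n$. Put $S_n(t)=e^{tA_n}\pi_n$. The approximate Riccati equations are posed on $H_n$ with data $A_n$, $\pi_nB$, $C|_{H_n}$ and $\pi_n\Sigma_0|_{H_n}$. Their solutions are extended by zero on $H_n^\perp$. The corresponding control problem is \eqref{eq:LQ} with $S_n$ in place of $S$. This is the approximation framework of \cite{Cheung}.

\subsection{Hypotheses}
To include unstable systems, fix Hilbert--Schmidt operators $L:U\to H$ and $L_n:U\to H_n$. They serve only in the analysis and do not enter the Riccati equations. Let $T(t)$ be the semigroup generated by $A-LB^*$. Let $T_n(t)$ be the semigroup generated by $A_n-L_nB^*$ on $H_n$, composed with $\pi_n$. On $Z=Y\oplus U$ define
\[
E(y,u)=C^*y+Lu,\qquad E_n(y,u)=C^*y+L_nu,
\]
and set
\begin{equation}\label{eq:eps}
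k(t)=T(t)E,\qquad k_n(t)=T_n(t)E_n,\qquad \eps_n=\sup_{t\ge0}\norm{k_n(t)-k(t)}_{\HS}.
\end{equation}
When $L=L_n=0$, this is the quantity $\eps_n$ of the introduction.

\medskip
\noindent\textbf{Hypothesis (A).} The operator $C$ is Hilbert--Schmidt, $\Sigma_0=0$, and one of the following holds.
\begin{enumerate}
\item[(A1)] $L=L_n=0$, and $\norm{S(t)C^*}_{\HS}\le M(1+t)^{-\gamma}$ for some $\gamma>2$.
\item[(A2)] For some $N\in\sL(Y,H)$ and $\alpha>0$, both $T(t)$ and the semigroup $W(t)$ generated by $A^*-NC$ have norm at most $Me^{-\alpha t}$.
\end{enumerate}

\noindent\textbf{Hypothesis (B).} There is $\Lambda$ such that, for all $n$ and all compactly supported scalar $f\in L^1(1,\infty)$,
\begin{equation}\label{eq:B}
\Bigl\|\int_1^\infty f(t)T_n(t)\,dt\Bigr\|\le\Lambda\|\widehat f\|_{L^\infty}.
\end{equation}

If $S$ is exponentially stable and $C$ is Hilbert--Schmidt, then both (A1) and (A2) hold with $L=L_n=0$ and $N=0$. Taking approximate identities in \eqref{eq:B} gives
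\begin{equation}\label{eq:bounded}
\norm{T_n(t)}\le\Lambda\qquad(t\ge1),
\end{equation}
so \eqref{eq:B} extends to all $f\in L^1(1,\infty)$.

The next statement is known. Its first part is von Neumann's inequality, and for results of the second kind see \cite{Zwart,HR}.

\begin{proposition}\label{prop:B}
Hypothesis (B) holds if all $T_n(t)$ are contractions. It also holds if $\norm{T_n(t)}\le M'e^{-\alpha't}$ with $M'$ and $\alpha'>0$ independent of $n$.
\end{proposition}
\begin{proof}
A contraction semigroup has a unitary dilation \cite{SNF}, and the spectral theorem gives \eqref{eq:B} with $\Lambda=1$. In the second case, write
\[
\int_1^\infty f(t)(T_n(t)\phi,\psi)\,dt=\int_0^1\Bigl(\int_1^\infty f(t)T_n(t-s)\phi\,dt,\;T_n^*(s)\psi\Bigr)ds.
\]
By Plancherel's theorem, the modulus is at most $\|\widehat f\|_{L^\infty}\norm{T_n(\cdot)\phi}_{L^2}\norm{T_n^*(\cdot)\psi}_{L^2}$. Hence $\Lambda=M'^2/(2\alpha')$ works.
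\end{proof}

Although $\eps_n$ involves all times, its convergence to zero follows from convergence on bounded intervals.

\begin{proposition}\label{prop:eps}
Assume (A) and (B). Suppose that $\norm{L_n-L}_{\HS}\to0$ and that $S_n(t)\phi\to S(t)\phi$ for each $\phi\in H$, uniformly on bounded intervals. Then $\eps_n\to0$.
\end{proposition}
\begin{proof}
On a bounded interval the $S_n$ are uniformly bounded. We have $T_n(t)=S_n(t)-\int_0^tS_n(t-s)L_nB^*T_n(s)\,ds$, and the same formula holds without the index $n$. Gronwall's inequality shows that the $T_n$ are uniformly bounded and converge strongly to $T$, uniformly on the interval. Dominated convergence in the sum defining the Hilbert--Schmidt norm then gives $\sup_{t\le R+1}\norm{k_n(t)-k(t)}_{\HS}\to0$ for every $R$.

For $t\ge R+1$, \eqref{eq:bounded} gives $\norm{k_n(t)}_{\HS}\le\Lambda\norm{k_n(R)}_{\HS}$. Therefore
\[
\limsup_n\eps_n\le(\Lambda+1)\sup_{t\ge R}\norm{k(t)}_{\HS}.
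\]
By (A), the right side tends to zero as $R\to\infty$.
\end{proof}

In Sections \ref{sec:td} and \ref{sec:ti}, the letter $c$ denotes constants that depend only on $M$, $\gamma$ or $\alpha$, $\norm B$, $\norm E_{\HS}$ and $\norm N$, and also on $\Lambda$ where (B) is assumed. They never depend on $n$ or on the horizon $\tau$.

\section{Error Estimates for the Time-Dependent Equation}\label{sec:td}
We begin with an elementary estimate whose constant grows with the horizon. We then derive an identity for the error and bound its two terms uniformly in the horizon.

\subsection{Bounded Time Intervals}
The following argument compares optimal costs, an approach also used in \cite{KK}. It needs neither (A) nor (B).

\begin{proposition}\label{prop:finite}
Let $B$, $C$ and $\Sigma_0\ge0$ be bounded, and let $\norm{S(t)},\norm{S_n(t)}\le M$ on $[0,\tau]$. Put $\mu=1+M\bigl(\tau\norm G(\norm{\Sigma_0}+\tau\norm F)\bigr)^{1/2}$. Then
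\[
\norm{\Sigma_n(\tau)-\Sigma(\tau)}\le2M\mu^2\Bigl(\sup_{t\le\tau}\norm{(S_n(t)-S(t))\Sigma_0}+\tau\sup_{t\le\tau}\norm{(S_n(t)-S(t))F}\Bigr).
\]
\end{proposition}
\begin{proof}
Let $|\phi|=1$, and let $u$ be optimal for either of the two problems. Comparison with the zero control gives $1+\norm{Bu}_{L^1}\le\mu$. Let $x$ and $x_n$ be the exact and approximate states driven by this same $u$. Then $|x|,|x_n|\le M\mu$. For $Q\in\{F,\Sigma_0\}$ we also have $|Q(x_n-x)|\le\mu\sup_{t\le\tau}\norm{(S_n(t)-S(t))Q}$. Since
\[
(Qx_n,x_n)-(Qx,x)=\operatorname{Re}(Q(x_n-x),x_n+x),
\]
the two costs of $u$ differ by at most the stated bound. This is true for both optimal controls, so the two minima differ by at most that bound. As $\Sigma_n(\tau)-\Sigma(\tau)$ is self-adjoint, the result follows.
\end{proof}

\begin{remark}
If $F,\Sigma_0\in\sL(H,K)$, this gives the finite-horizon estimate of \cite{Cheung} for constant coefficients, for every $n$ and with no condition on $G$. The proof in \cite{Cheung} treats $\sL(H,K)$ as a two-sided ideal of $\sL(H)$. It is not one in general, because a bounded operator can move a vector out of $K$. We do not use any result of that paper.
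\end{remark}

\subsection{An Identity for the Error}
From now on $\Sigma_0=0$. Fix $n$ and $\tau$, and put $d=k_n-k$. For an operator-valued function $h$ with values in $\sL(Z,H)$, define
\[
\sO_h(\phi,w)(t)=h(t)^*\phi+\int_0^th(t-s)^*Bw(s)\,ds .
\]
Let $Jw=(0,w)\in Z$.

In \eqref{eq:LQ} we take $w=u+L^*x$ as the new input. For fixed $\phi$ this is a bijection of $L^2(0,\tau;U)$, and $x(t)=T^*(t)\phi+\int_0^tT^*(t-s)Bw(s)\,ds$. The cost is $\norm z_{L^2}^2$, where
\[
z=(Cx,-u)=\sO_k(\phi,w)-Jw.
\]
The same holds for the approximate problem, with $L_n$ and $k_n$ in place of $L$ and $k$.

In the rest of this section, $(w_n,z_n)$ is the optimal pair of the \emph{approximate} problem with initial state $\phi$, and $(w,z)$ is the optimal pair of the \emph{exact} problem with initial state $\psi$. Define
\[
I_1=\dual{z_n,\sO_d(\psi,w)},\qquad I_2=\dual{\sO_d(\phi,w_n),z}.
\]
By Fubini's theorem,
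\begin{equation}\label{eq:q}
I_1=(q(0),\psi)+\int_0^\tau(q(s),Bw(s))\,ds,\qquad q(s)=\int_s^\tau d(t-s)z_n(t)\,dt.
\end{equation}

\begin{lemma}\label{lem:identity}
For any bounded $B$ and $C$, we have
\begin{gather}
\Sigma_n(\tau)\phi=\int_0^\tau k_n(t)z_n(t)\,dt,\label{eq:rep}\\
(\Sigma_n(\tau)\phi,\psi)=\dual{z_n,z}+I_1,\qquad(\Sigma(\tau)\phi,\psi)=\dual{z_n,z}-I_2.\label{eq:two}
\end{gather}
Consequently $((\Sigma_n(\tau)-\Sigma(\tau))\phi,\psi)=I_1+I_2$. If $\psi=\phi$, then $\norm{z_n-z}_{L^2}^2=\operatorname{Re}(I_1-I_2)$.
\end{lemma}
\begin{proof}
By polarization, $(\Sigma_n(\tau)\phi,\psi)$ is the inner product of the approximate optimal outputs for $\phi$ and $\psi$. By optimality, $z_n$ is orthogonal to $\sO_{k_n}(0,w')-Jw'$ for every $w'$. Hence
\[
(\Sigma_n(\tau)\phi,\psi)=\dual{z_n,\sO_{k_n}(\psi,w')-Jw'}\qquad\text{for all }w'\in L^2(0,\tau;U).
\]
The choice $w'=0$ gives \eqref{eq:rep}, and $w'=w$ gives the first identity in \eqref{eq:two}. The same reasoning for the exact problem gives
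\[
(\Sigma(\tau)\phi,\psi)=\dual{\sO_k(\phi,w_n)-Jw_n,z}=\dual{z_n-\sO_d(\phi,w_n),z},
\]
which is the second identity. If $\psi=\phi$, the left sides in \eqref{eq:two} are $\norm{z_n}_{L^2}^2$ and $\norm z_{L^2}^2$. Adding them and taking real parts proves the last claim.
\end{proof}

\subsection{Decay of the Exact Optimal Pair}
The term $I_2$ can be controlled by properties of the exact system alone.

\begin{lemma}\label{lem:decay}
Assume (A). Then $\norm{k(t)}_{\HS}\le c(1+t)^{-2}$, $\norm{\Sigma(\tau)}\le c$, and
\begin{equation}\label{eq:decay}
\norm z_{L^2}+\int_0^\tau(1+t)^{1/2}\bigl(|w(t)|+|z(t)|\bigr)dt\le c|\psi|.
\end{equation}
Moreover, there is $\eps_*\in(0,1]$, depending only on the same quantities as $c$, such that
\begin{equation}\label{eq:I2}
|I_2|\le c\,\eps_n\bigl(|\phi|+\norm{z_n}_{L^2}\bigr)|\psi|\qquad\text{if }\eps_n\le\eps_*.
\end{equation}
\end{lemma}
\begin{proof}
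The bound on $k$ is immediate from (A). Comparison with the input $w=0$ gives $\norm{\Sigma(\tau)}\le\int_0^\infty\norm{k(t)}^2dt\le c$, and hence $\norm z_{L^2}\le c|\psi|$.

\emph{Case (A1).} Here $w=u$ and $w_n=u_n$, so $|w|\le|z|$ and $|w_n|\le|z_n|$. Let $\mathcal T$ denote convolution with $CS^*(\cdot)B$ on $(0,\tau)$. With $y=Cx$, the state equation and the optimality condition read $y-\mathcal Tu=CS^*(\cdot)\psi$ and $u+\mathcal T^*y=0$. Equivalently,
\[
(I+Q)z=k(\cdot)^*\psi,\qquad Q=\begin{pmatrix}0&\mathcal T\\-\mathcal T^*&0\end{pmatrix}.
\]
The operator $Q$ is skew-adjoint, so $\norm{(I+Q)^{-1}}\le1$. Its integral kernel has norm at most $M\norm B(1+|t-s|)^{-\gamma}$.

We conjugate by a slowly varying weight, in the manner of Combes and Thomas \cite{CT}. Let $\varrho(t)=(1+\eta t)^{\gamma/2}$ with $0<\eta\le1$. Since $|\varrho(t)/\varrho(s)-1|\le\varrho(|t-s|)-1$, Young's inequality gives
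\[
\norm{\varrho Q\varrho^{-1}-Q}\le2M\norm B\int_0^\infty(1+t)^{-\gamma}(\varrho(t)-1)\,dt.
\]
Because $\gamma>2$, the integral tends to zero with $\eta$ by dominated convergence. Fix $\eta$ so that the right side is at most $1/2$. Then $\norm{\varrho z}_{L^2}\le2\norm{\varrho k^*\psi}_{L^2}\le c|\psi|$. As $(1+t)^{1/2}/\varrho\in L^2(0,\infty)$, this proves \eqref{eq:decay}. Finally,
\[
|\sO_d(\phi,w_n)(t)|\le\eps_n\bigl(|\phi|+\norm B\sqrt t\,\norm{z_n}_{L^2}\bigr),
\]
so \eqref{eq:I2} follows from \eqref{eq:decay}, with $\eps_*=1$.

\emph{Case (A2).} Let $\tilde x$ be any trajectory of the exact system, with corresponding $\tilde u$, $\tilde w$ and $\tilde z$. Then $\tilde x(t)=W(t)\tilde x(0)+\int_0^tW(t-s)(B\tilde u+NC\tilde x)(s)\,ds$. Therefore
\begin{equation}\label{eq:detect}
|\tilde x(t)|\le c\,e^{-\alpha t}|\tilde x(0)|+c\int_0^te^{-\alpha(t-s)}|\tilde z(s)|\,ds,\qquad|\tilde w|\le|\tilde z|+\norm L|\tilde x|.
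\end{equation}

We now use Datko's argument \cite{Datko}. For the optimal trajectory $x$, (R1) gives $\norm z_{L^2(s,\tau)}\le c|x(s)|$. Applying \eqref{eq:detect} from time $s$, we find a constant $c_0\ge1$ with
\[
\sup_{[s,\tau]}|x|\le c_0|x(s)|,\qquad\norm x_{L^2(s,\tau)}\le c_0|x(s)|\qquad(0\le s\le\tau).
\]
It follows that $(t-s)|x(t)|^2\le c_0^2\int_s^t|x|^2\le c_0^4|x(s)|^2$. Thus $|x|$ is at least halved over each interval of length $4c_0^4$. Together with the feedback formula in (R1), this gives $\beta>0$, depending only on $c_0$, such that
\begin{equation}\label{eq:exp}
|x(t)|+|w(t)|+|z(t)|\le c\,e^{-2\beta t}|\psi|.
\end{equation}
This proves \eqref{eq:decay}.

Put $\norm f_\beta=\|e^{-\beta t}f\|_{L^2(0,\tau)}$ and $\zeta=\sO_d(\phi,w_n)$. The exact system with initial state $\phi$ and input $w_n$ has output $z_n-\zeta$. Young's inequality, applied to the definition of $\zeta$ and to \eqref{eq:detect}, gives
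\[
\norm\zeta_\beta\le c\,\eps_n\bigl(|\phi|+\norm{w_n}_\beta\bigr)\le c\,\eps_n\bigl(|\phi|+\norm{z_n}_{L^2}+\norm\zeta_\beta\bigr).
\]
For small $\eps_*$ the last term can be absorbed on the left. Since $|I_2|\le\norm\zeta_\beta\|e^{\beta t}z\|_{L^2}$, estimate \eqref{eq:I2} follows from \eqref{eq:exp}.
\end{proof}

\subsection{A Frequency Bound for the Approximate Optimal Pair}
In \eqref{eq:q}, the kernel $d$ need not decay and $z_n$ need not be bounded in $L^1$ uniformly in $\tau$. The substitute for decay is the following finite-horizon form of Kalman's identity \cite{Kalman}. It requires no stability assumption.

\begin{lemma}\label{lem:Kalman}
Let $\phi=Bv$ with $v\in U$, and write $z_n=(y_n,-u_n)$. Then
\[
|v+\widehat u_n(\omega)|^2+|\widehat y_n(\omega)|^2=|v|^2\qquad(\omega\in\mathbb R).
\]
In particular, $\norm{\widehat z_n}_{L^\infty}\le2|v|$.
\end{lemma}
\begin{proof}
Let $g(t)=CS_n^*(t)B$, and let $*$ denote convolution on $[0,\tau]$. Then $y_n=gv+g*u_n$. Optimality means that
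\begin{equation}\label{eq:EL}
\dual{u_n,a}+\dual{y_n,g*a}=0\qquad\text{for all }a\in L^2(0,\tau;U).
\end{equation}
Put $e_\omega(t)=e^{i\omega t}$, $a=e_\omega v+e_\omega*u_n$ and $b=e_\omega*y_n$. Convolution with a scalar function commutes with convolution with $g$, so $b=g*a$. Also
\[
a'=i\omega a+u_n,\quad a(0)=v,\qquad b'=i\omega b+y_n,\quad b(0)=0.
\]
Integrating the derivative of $|a|^2+|b|^2$ and using \eqref{eq:EL}, we obtain
\[
|a(\tau)|^2+|b(\tau)|^2-|v|^2=2\operatorname{Re}\bigl(\dual{u_n,a}+\dual{y_n,b}\bigr)=0.
\]
Since $a(\tau)=e^{i\omega\tau}(v+\widehat u_n(\omega))$ and $b(\tau)=e^{i\omega\tau}\widehat y_n(\omega)$, the identity follows.
\end{proof}

To isolate large times we use the de la Vall\'ee Poussin cutoff
\[
\chi_R(t)=2\bigl(1-|t|/(2R)\bigr)_+-\bigl(1-|t|/R\bigr)_+.
\]
It takes values in $[0,1]$, equals $1$ on $[-R,R]$, and vanishes outside $[-2R,2R]$.

\begin{lemma}\label{lem:tail}
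Assume (B), and let $C$ be Hilbert--Schmidt. Let $\phi=Bv$ with $|v|=1$. For $s,\theta\ge0$ and $R=s+\theta+1$,
\[
\Bigl|\int_s^\infty k_n(t-s)(1-\chi_R(t))z_n(t)\,dt\Bigr|\le c\norm{k_n(\theta)}_{\HS}.
\]
\end{lemma}
\begin{proof}
Each function $(1-|t|/R)_+$ is the Fourier transform of a probability measure. Multiplication by $1-\chi_R$ therefore increases the supremum of a Fourier transform by a factor of at most $4$. Set $f(t)=((1-\chi_R)z_n)(t+s+\theta)$. Then $f$ is supported in $[1,\infty)$, and $\|\widehat f\|_{L^\infty}\le8$ by Lemma \ref{lem:Kalman}. By the semigroup property, the integral in question equals $\int_1^\infty T_n(t)k_n(\theta)f(t)\,dt$. The claim now follows from the vector-valued form of \eqref{eq:B}, which is Lemma \ref{lem:vector} in Appendix \ref{app:tech}.
\end{proof}

\subsection{Approximation Error}
We can now prove the main result.

\begin{theorem}\label{thm:main}
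Assume (A), and let $\eps_n$ be given by \eqref{eq:eps}. There are $\eps_*>0$ and $c$, independent of $n$ and $\tau$, such that the following statements hold whenever $\eps_n\le\eps_*$.
\begin{enumerate}
\item[(i)] For every $\tau\ge0$,
\[
-c\,\eps_nI\le\Sigma_n(\tau)-\Sigma(\tau)\le c\,(\eps_n+\tau\eps_n^2)I.
\]
\item[(ii)] If (B) also holds, then
\[
\sup_{\tau\ge0}\norm{\sK_n(\tau)-\sK(\tau)}\le c\,\eps_n.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\eps_*$ from Lemma \ref{lem:decay} and write $\eps=\eps_n$. If $\eps=0$, then $\Sigma_n=\Sigma$ by Lemma \ref{lem:identity}. So assume $\eps>0$.

(i) Let $\psi=\phi$ be a unit vector. By \eqref{eq:decay}, $|\sO_d(\phi,w)(t)|\le c\eps$ for all $t$, and $\norm z_{L^1}\le c$. Using the input $w$ in the approximate problem gives
\[
\norm{z_n}_{L^2}^2\le\norm{z+\sO_d(\phi,w)}_{L^2}^2\le\norm z_{L^2}^2+c\eps+c\tau\eps^2.
\]
This is the upper bound. For the lower bound we may assume $\norm{z_n}_{L^2}\le\norm z_{L^2}\le c$. The second identity in \eqref{eq:two} gives $\norm z_{L^2}^2\le\frac12\norm{z_n}_{L^2}^2+\frac12\norm z_{L^2}^2+|I_2|$. Hence $\norm z_{L^2}^2-\norm{z_n}_{L^2}^2\le2|I_2|\le c\eps$ by \eqref{eq:I2}.

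(ii) Let $\phi=Bv$ with $|v|=1$.

\emph{Step 1: the cost of $\phi$ is bounded.} In \eqref{eq:rep}, write $z_n=\chi_1z_n+(1-\chi_1)z_n$. We have $\sup_t\norm{k_n(t)}_{\HS}\le c$, and $\chi_1z_n$ is supported in $[0,2]$. Lemma \ref{lem:tail} with $s=\theta=0$ therefore gives $|\Sigma_n(\tau)\phi|\le c\norm{z_n}_{L^2}+c$. On the other hand, $\norm{z_n}_{L^2}^2=(\Sigma_n(\tau)\phi,\phi)\le\norm B|\Sigma_n(\tau)\phi|$. These two inequalities bound $\norm{z_n}_{L^2}$. With \eqref{eq:I2} we obtain, for every $\psi$,
\begin{equation}\label{eq:step1}
\norm{z_n}_{L^2}\le c,\qquad|I_2|\le c\eps|\psi|.
\end{equation}

\emph{Step 2: a bound for $I_1$.} Put
\[
\theta=1/\eps,\qquad m=\norm{z_n}_{L^1(0,2\theta+2)}.
\]
The number $m$ is finite and does not depend on $\psi$. For $s\in[0,\tau]$ and $R=s+\theta+1$, split the function $q$ of \eqref{eq:q} as
\[
q(s)=\int_s^\infty d(t-s)\chi_Rz_n\,dt+\int_s^\infty k_n(t-s)(1-\chi_R)z_n\,dt-\int_s^\infty k(t-s)(1-\chi_R)z_n\,dt.
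\]
The first term has norm at most $\eps\norm{z_n}_{L^1(0,2R)}\le\eps(m+\sqrt{2s}\,\norm{z_n}_{L^2})$. By Lemma \ref{lem:tail}, the second has norm at most
\[
c\norm{k_n(\theta)}_{\HS}\le c\bigl(\eps+(1+\theta)^{-2}\bigr)\le c\eps.
\]
The third has norm at most $\bigl(\int_\theta^\infty\norm{k(t)}^2dt\bigr)^{1/2}\norm{z_n}_{L^2}\le c\eps$. Thus $|q(s)|\le c\eps(1+m+\sqrt s)$. By \eqref{eq:q} and \eqref{eq:decay}, for every $\psi$,
\begin{equation}\label{eq:step2}
|I_1|\le c\eps(1+m)|\psi|.
\end{equation}

\emph{Step 3: a bound for $m$.} Take $\psi=\phi$. Lemma \ref{lem:identity}, \eqref{eq:step1} and \eqref{eq:step2} give $\norm{z_n-z}_{L^2}^2\le c\eps(1+m)$. Since $(2\theta+2)\eps\le4$,
\[
m\le\norm z_{L^1}+\sqrt{2\theta+2}\,\norm{z_n-z}_{L^2}\le c+c\sqrt{1+m}.
\]
Hence $m\le c$.

Now let $\psi$ be arbitrary again. Then $|((\Sigma_n(\tau)-\Sigma(\tau))Bv,\psi)|\le|I_1|+|I_2|\le c\eps|\psi|$. The operator $(\Sigma_n(\tau)-\Sigma(\tau))B$ is the adjoint of $\sK_n(\tau)-\sK(\tau)$, so (ii) follows.
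\end{proof}

\section{Error Estimates for the Time-Independent Equation}\label{sec:ti}
Estimates that are uniform in the horizon pass to the time-independent equation by (R2).

\subsection{Uniformly Stable Approximations}
We first record that an estimate of the form \eqref{eq:Cheung} needs no condition on $G$, no compactness, and no smallness of the semigroup error.

\begin{proposition}\label{prop:stable}
Let $B$ and $C$ be bounded, and let $\norm{S(t)},\norm{S_n(t)}\le Me^{-\alpha t}$ with $\alpha>0$. There are $c,\beta>0$, depending only on $M$, $\alpha$, $\norm B$ and $\norm C$, such that
\[
\norm{\Sigma_{\infty,n}-\Sigma_\infty}\le c\int_0^\infty e^{-2\beta t}\norm{(S_n(t)-S(t))F}\,dt.
\]
\end{proposition}
\begin{proof}
Take $L=L_n=0$ and $N=0$, and call the integral $\delta$. The proof of \eqref{eq:exp} uses only operator norms, so it applies to both systems with the same constants. Let $x_n$ be the approximate optimal state. Then $d(t-s)z_n(t)=(S_n-S)(t-s)Fx_n(t)$, so $|q(s)|\le c\delta|\phi|$. By \eqref{eq:q} and \eqref{eq:exp}, $|I_1|\le c\delta|\phi||\psi|$. Exchanging the two systems gives the same bound for $I_2$. Lemma \ref{lem:identity} yields $\norm{\Sigma_n(\tau)-\Sigma(\tau)}\le c\delta$, and we let $\tau\to\infty$.
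\end{proof}

\subsection{Approximation Error without Uniform Stability}

\begin{theorem}\label{thm:ARE}
Assume (A) and (B). Then \eqref{eq:ARE} has a minimal nonnegative solution. If $\eps_n\le\eps_*$ and the approximate time-independent equation has a nonnegative solution, then the minimal solutions satisfy
\[
\norm{\sK_{\infty,n}-\sK_\infty}\le c\,\eps_n,\qquad\Sigma_{\infty,n}\ge\Sigma_\infty-c\,\eps_nI,
\]
with the constants of Theorem \ref{thm:main}.
\end{theorem}
\begin{proof}
Existence follows from Lemma \ref{lem:decay} and (R2). By (R2), $\Sigma(\tau)$ and $\Sigma_n(\tau)$ converge strongly to the minimal solutions. Norm bounds and operator inequalities are preserved under strong limits, so Theorem \ref{thm:main} gives the result.
\end{proof}

The solvability assumption holds if each approximate system is stabilizable, with no uniformity in $n$. Under the assumptions of Proposition \ref{prop:eps}, the gains therefore converge in norm. Convergence of the adjoint semigroups is not needed. The computed feedback also performs well on the exact system.

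\begin{corollary}
In Theorem \ref{thm:ARE}, suppose that (A2) holds. If $\eps_n$ is small enough, the feedback $u=-\sK_{\infty,n}x$ exponentially stabilizes $x'=A^*x+Bu$. Its infinite-horizon cost exceeds the optimal cost by $O(\eps_n^2)|x(0)|^2$.
\end{corollary}
\begin{proof}
By (R2), $A^*-B\sK_\infty$ is exponentially stable. Bounded perturbations of sufficiently small norm are exponentially stable with common constants. Completing the square with \eqref{eq:ARE} shows that the excess cost is $\int_0^\infty|(\sK_{\infty,n}-\sK_\infty)x(t)|^2dt$.
\end{proof}

\section{Model LQR Control Problems}\label{sec:model}
We apply the theory to Galerkin approximations of damped waves, and then examine what happens when its hypotheses are weakened.

\subsection{LQR Control of a Damped Wave System}
\subsubsection{Problem Definition}
Let $V\subset X$ be Hilbert spaces with a dense continuous embedding. Let $a$ be a bounded nonnegative Hermitian form on $V$, and consider
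\begin{equation}\label{eq:wave}
(\ddot v,\varphi)_X+a(\dot v,\varphi)+(v,\varphi)_V=0\qquad(\varphi\in V).
\end{equation}
This covers both interior and boundary damping. The state $(v,\dot v)$ evolves by a contraction semigroup on $H=V\times X$. Its generator $\sA$ has the bounded inverse
\[
\sA^{-1}(f,g)=(v,f),\qquad\text{where }(v,\varphi)_V=-(g,\varphi)_X-a(f,\varphi)\text{ for all }\varphi\in V.
\]
With $\Theta(f,g)=(f,-g)$, this formula shows that $\Theta\sA^{-1}$ is self-adjoint. Hence $\sA^*=\Theta\sA\Theta$. The regulator problem for $x'=\sA x+Bu$ corresponds to $A=\sA^*$.

\subsubsection{Finite Element Approximation}
Let $V_n\subset V$ be finite-dimensional and put $H_n=V_n\times V_n$. Let $\sA_n$ be the generator obtained by posing \eqref{eq:wave} on $V_n$, and let $A_n=\sA_n^*=\Theta\sA_n\Theta$. No viscosity or filtering is added. Denote the $V$-orthogonal projection onto $V_n$ by $R_n$. We assume that there are integers $r\ge1$ and $\ell\ge0$, numbers $h_n\to0$, and a constant $M_1$ such that
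\begin{align}
|f-R_nf|_V&\le M_1h_n^r\,|\sA^r(f,g)|&&\text{for }(f,g)\in\mathcal D(\sA^r),\label{eq:F1}\\
\|e^{t\sA}\sA^{-\ell}\|&\le M_1(1+t)^{-3}&&\text{for }t\ge0.\label{eq:F2}
\end{align}
Condition \eqref{eq:F1} expresses elliptic regularity and approximation of order $r$. Condition \eqref{eq:F2} holds with $\ell=0$ for exponentially stable systems. It holds for large $\ell$ whenever $\|e^{t\sA}\sA^{-1}\|$ decays at some polynomial rate, because $e^{t\sA}\sA^{-\ell}=(e^{t\sA/\ell}\sA^{-1})^\ell$.

\begin{theorem}\label{thm:FEM}
Assume \eqref{eq:F1} and \eqref{eq:F2}. Let $B$ be bounded, let $\Sigma_0=0$, and let $A^{r+\ell+2}C^*$ be Hilbert--Schmidt. Then, for all large $n$,
\[
\sup_{\tau\ge0}\norm{\sK_n(\tau)-\sK(\tau)}\le c\,h_n^r,
\]
with $c$ independent of $n$. The same bound holds for $\sK_{\infty,n}-\sK_\infty$ whenever $\Sigma_{\infty,n}$ exists. If $\ell=0$ and $C$ is only Hilbert--Schmidt, these errors still tend to zero.
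\end{theorem}
\begin{proof}
Take $L=L_n=0$. By \eqref{eq:F2}, (A1) holds with $\gamma=3$. The $S_n$ are contractions, so (B) holds. Lemma \ref{lem:FEM} in Appendix \ref{app:FEM} gives $\eps_n\le ch_n^r\|A^{r+\ell+2}C^*\|_{\HS}$, and Theorems \ref{thm:main} and \ref{thm:ARE} apply. By density and contractivity, the same lemma shows that $S_n\to S$ strongly, uniformly in time. The last claim therefore follows from Proposition \ref{prop:eps}.
\end{proof}

\subsubsection{The Boundary-Damped String}
Consider the example of \cite{BIW},
\[
v_{tt}=v_{xx}\ \text{ on }(0,1),\qquad v(0,t)=0,\qquad v_x(1,t)=-\nu v_t(1,t),\qquad\nu>0.
\]
Here $X=L^2(0,1)$, $V=\{v\in H^1(0,1):v(0)=0\}$ with $|v|_V=\norm{v_x}_{L^2}$, and $a(v,\varphi)=\nu v(1)\overline{\varphi(1)}$. Each reflection at $x=1$ multiplies the amplitude of a wave by $|1-\nu|/(1+\nu)<1$, so the system is exponentially stable. Since $\sA(f,g)=(g,f_{xx})$, the space $\mathcal D(\sA^r)$ embeds continuously in $H^{r+1}\times H^r$. Thus \eqref{eq:F1} holds for Lagrange elements of degree $r$ on arbitrary meshes of maximal width $h_n$. Theorem \ref{thm:FEM} applies with $\ell=0$, and its rate $h_n^r$ is the approximation order of these elements in the energy norm.

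We check that this example lies outside the uniformly stabilizable theory. Take $r=1$ and a uniform mesh of width $h$, with hat functions $\varphi_j$.

First, each $\sA_n$ is exponentially stable, so $\Sigma_{\infty,n}$ exists and is the only nonnegative solution. Indeed, let $(f,i\omega f)$ be an eigenvector with $\omega$ real. Then $\omega\ne0$, and the energy identity gives $f(1)=0$. The equations $(f,\varphi_j)_V=\omega^2(f,\varphi_j)_X$ are tridiagonal with nonzero off-diagonal entries $-1/h-\omega^2h/6$. They force $f=0$.

Second, the decay is not uniform. Fix $0\ne p\in C_c^\infty(0,1)$ and put $p_j=p(jh)$, $f=\sum_j(-1)^jp_j\varphi_j$ and $\omega=\sqrt{12}/h$. For small $h$, direct computation gives
\[
\omega^2(f,\varphi_j)_X-(f,\varphi_j)_V=3(-1)^jh^{-1}(2p_j-p_{j-1}-p_{j+1})=O(h).
\]
Hence $\xi=(f,i\omega f)$ satisfies $|(\sA_n-i\omega)\xi|=O(1)$, while $|\xi|$ is of order $1/h$. It follows that $\norm{S_n(t)}\ge1-cht$, so $\norm{S_n(t)}\to1$ for every $t$.

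Third, if $B$ is compact, no bounded sequence $L_n$ makes the semigroups $T_n$ uniformly exponentially stable. Suppose that one did. We have
\[
S_n(t)=T_n(t)+\int_0^tT_n(t-s)L_nB^*S_n(s)\,ds.
\]
Since $S_n^*=\Theta S_n\Theta$ converges strongly and $B$ is compact, $\norm{B^*S_n(s)}\to\norm{B^*S(s)}$, and this limit decays exponentially in $s$. Dominated convergence would then give $\limsup_n\norm{S_n(t)}<1$ for large $t$, a contradiction.

\subsection{Sharpness of the Theoretical Conditions}
In all the examples below, $A=-I$ and $L=L_n=0$.

\subsubsection{The Rate, and Divergence of the Riccati Operators}\label{sec:diag}
Let $H=U=Y=\ell^2$, $C=\operatorname{diag}(2^{-j})$ and $B=\operatorname{diag}(4^{-j})$. On the span $H_n$ of the first $n$ coordinate vectors, let
\[
A_n=\operatorname{diag}(-1,\dots,-1,-8^{-n}).
\]
Hypotheses (A) and (B) hold, and $2^{-n-1}\le\eps_n\le2^{1-n}$. The Riccati equations are diagonal. The $n$th entry of $\Sigma(\tau)$ is at most $4^{-n}/2$. The $n$th entry of $\Sigma_n(\tau)$ is $2^n\sigma(8^{-n}\tau)$, where
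\[
\sigma'=1-2\sigma-\sigma^2,\qquad\sigma(0)=0,\qquad\sigma(\infty)=\sqrt2-1.
\]
Consequently
\[
\norm{\sK_{\infty,n}-\sK_\infty}\ge(\sqrt2-1)2^{-n}-16^{-n},\qquad\norm{\Sigma_{\infty,n}}\ge(\sqrt2-1)2^n.
\]
So the gain error has exact order $\eps_n$ while the Riccati operators diverge. Taking $\tau=8^n$ shows that the term $\tau\eps_n^2$ in Theorem \ref{thm:main}(i) is also attained.

Here every $S_n$ is exponentially stable, and $F$ and $G$ map into the compactly embedded space $K=\{x:\sum j^2|x_j|^2<\infty\}$. The integral in \eqref{eq:Cheung} tends to zero. Thus \eqref{eq:Cheung} fails without uniformity in $n$.

\subsubsection{Weights of Infinite Trace}
\begin{proposition}
Let $F\ge0$ be any bounded operator of infinite trace. There are a rank-one $B$ and finite-dimensional contraction semigroups $S_n$, converging strongly to $e^{-t}I$ uniformly in $t\ge0$, such that $\Sigma_{\infty,n}$ exists and $\norm{\sK_{\infty,n}}\to\infty$.
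\end{proposition}
\begin{proof}
Fix an orthonormal basis $(e_j)$ and a vector $b$ with no zero coordinate, and let $Bu=ub$ for $u\in\mathbb C$. Choose $m_n>n$ with $\sum_{n<j\le m_n}(Fe_j,e_j)\ge n$. On $H_n=\operatorname{span}(e_1,\dots,e_{m_n})$, put $A_ne_j=-e_j$ for $j\le n$ and $A_ne_j=ij\,e_j$ for $n<j\le m_n$. The semigroups are contractions and agree with $e^{-t}I$ on the first $n$ basis vectors, so they converge as claimed.

The imaginary eigenvalues are simple and $(b,e_j)\ne0$. The approximate system is therefore stabilizable by the Hautus test, and $\Sigma_{\infty,n}$ exists. For $n<j\le m_n$, the $(j,j)$ entry of its Riccati equation reads $|(\Sigma_{\infty,n}b,e_j)|^2=(Fe_j,e_j)$. Hence $\norm{\sK_{\infty,n}}^2\ge n$.
\end{proof}

\subsubsection{Necessity of a Functional Calculus Bound}
For a matrix $D$ with spectrum in the open left half-plane, put
\[
\Lambda(D)=\sup\Bigl\{\Bigl\|\int_0^\infty f(t)e^{tD}dt\Bigr\|:f\in L^1(0,\infty),\ \|\widehat f\|_{L^\infty}\le1\Bigr\}.
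\]
Let $\mathcal F$ be a family of such matrices that is closed under multiplication by positive numbers and satisfies $\sup_{D\in\mathcal F}\sup_{t\ge0}\|e^{tD}\|<\infty$. A sequence $D_n\in\mathcal F$ of sizes $p_n$ defines an \emph{$\mathcal F$-scheme} by
\[
H=\bigoplus_{j\ge1}\mathbb C^{p_j},\qquad H_n=\bigoplus_{j\le n}\mathbb C^{p_j},\qquad A_n=(-I)\oplus\dots\oplus(-I)\oplus D_n.
\]
The semigroups $S_n$ are uniformly bounded and converge strongly to $e^{-t}I$, uniformly in $t\ge0$. Each of them is exponentially stable.

\begin{proposition}
The convergence $\norm{\sK_{\infty,n}-\sK_\infty}\to0$ holds for all $\mathcal F$-schemes and all Hilbert--Schmidt $B$ and $C$ if and only if $\sup_{D\in\mathcal F}\Lambda(D)<\infty$. There are families for which this supremum is infinite, and for each of them the gains can be unbounded.
\end{proposition}
\begin{proof}
If the supremum is finite, then (B) holds. Proposition \ref{prop:eps} and Theorem \ref{thm:ARE} give convergence.

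Suppose that it is infinite. For each $n$, choose $D\in\mathcal F$, a vector $\xi$ with $|\xi|=2^{-n}$, and $f$ with $\|\widehat f\|_{L^\infty}\le1/2$, such that $\kappa=\int_0^\infty f(t)e^{tD}\xi\,dt$ has norm at least $n$. We show that $\kappa$ is an optimal gain.

For a vector $x$ let $Q_x=\int_0^\infty e^{tD}xx^*e^{tD^*}dt$, so that $DQ_x+Q_xD^*=-xx^*$. We have $(e^{tD}\kappa,\psi)=\int_0^\infty f(s)(e^{(t+s)D}\xi,\psi)\,ds$, so Plancherel's theorem gives $Q_\kappa\le Q_\xi/4$. Hence $P=Q_\xi-Q_\kappa$ is nonnegative and has the same range as $Q_\xi$. This range is the span of the orbit of $\xi$, which contains $\kappa$. Choose $b$ with $Pb=\kappa$. For each $\eta>0$, the matrix $P_\eta=P/\eta$ satisfies
\[
(\eta D)P_\eta+P_\eta(\eta D)^*-P_\eta(\eta b)(\eta b)^*P_\eta+\xi\xi^*=0,\qquad P_\eta(\eta b)=\kappa.
\]
Take $\eta$ so small that $|\eta b|\le2^{-n}$, and set $D_n=\eta D$. With $U=Y=\ell^2$, define $Be_n=\eta b$ and $C^*e_n=\xi$, both in the $n$th summand of $H$. Then $B$ and $C$ are Hilbert--Schmidt, and $F$ and $G$ are block diagonal. By the uniqueness in (R2), the $n$th block of $\Sigma_{\infty,n}$ is $P_\eta$. Thus $\norm{\sK_{\infty,n}}\ge|\kappa|\ge n$.

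To exhibit such a family we use the conditional basis construction of Baillon and Cl\'ement \cite{BaCl}. Let $(x_j)$ be a conditional Schauder basis of $\ell^2$. On the span of $x_1,\dots,x_p$, identified unitarily with $\mathbb C^p$, define $D^{(p)}x_j=-2^jx_j$. Since $j\mapsto e^{-2^jt}$ is monotone, summation by parts bounds $\|e^{tD^{(p)}}\|$ by the basis constant. Let $\mathcal F$ consist of all positive multiples of these matrices.

The sequence $(2^j)$ is interpolating for $H^\infty$ of the right half-plane \cite[Chapter VII]{Garnett}. Every choice of signs is therefore of the form $h(2^j)$, with $\norm h_{H^\infty}\le c_1$ for a fixed $c_1$. For $0<\delta<1$, the function $h(\lambda+\delta)/(1+\delta\lambda)$ belongs to $H^2$ of the half-plane $\operatorname{Re}\lambda>-\delta/2$. By the Paley--Wiener theorem it is the Laplace transform of a function in $L^1(0,\infty)$. It is bounded by $c_1$ on the imaginary axis. Letting $\delta\to0$ shows that every sign change of $x_1,\dots,x_p$ has norm at most $c_1\Lambda(D^{(p)})$. The basis is conditional, so $\sup_p\Lambda(D^{(p)})=\infty$.
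\end{proof}

\section{Conclusion}
For trace-class state weights, under Hypotheses (A) and (B), the error of the feedback gain is bounded by the semigroup error uniformly in the horizon. This holds even when the approximate Riccati operators are unbounded. In particular, a convergent dissipative discretization of an exponentially stable system does not have to be modified in order to compute its gain. The trace-class condition is necessary for this conclusion, and dissipativity cannot be replaced by uniform boundedness. Our horizon-uniform estimates do not cover nonzero terminal weights, time-dependent coefficients or unbounded control operators.

\appendix
\section{A Technical Lemma}\label{app:tech}
We use the following theorem of Bourgain \cite{Bourgain}: every bounded linear operator $Q$ from the disc algebra into a Hilbert space is $2$-summing. That is, there is an absolute constant $c_B$ such that
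\begin{equation}\label{eq:Bourgain}
\sum_j|Qh_j|^2\le c_B^2\norm Q^2\sup_{|\zeta|=1}\sum_j|h_j(\zeta)|^2
\end{equation}
for every finite family $(h_j)$ in the disc algebra.

\begin{lemma}\label{lem:vector}
Assume (B). For every Hilbert--Schmidt operator $\Xi:Z\to H$ and every $f\in L^1(1,\infty;Z)$,
\[
\Bigl|\int_1^\infty T_n(t)\Xi f(t)\,dt\Bigr|\le2c_B\Lambda\norm\Xi_{\HS}\|\widehat f\|_{L^\infty}.
\]
\end{lemma}
\begin{proof}
Fix a unit vector $\psi\in H$. For scalar $g\in L^1(0,\infty)$ with Laplace transform $\widetilde g$, put
\[
Q\widetilde g=\int_0^\infty g(t)T_n^*(t+1)\psi\,dt.
\]
Taking adjoints in \eqref{eq:B} gives $|Q\widetilde g|\le\Lambda\norm{\widehat g}_{L^\infty}$. Under the map $\zeta=(\lambda-1)/(\lambda+1)$, the functions $\widetilde g(\lambda)$ become elements of the disc algebra that vanish at $\zeta=1$, with norm $\norm{\widehat g}_{L^\infty}$. They include all positive powers of $1-\zeta$, so they are dense among such elements. Setting $Q1=0$ extends $Q$ to the disc algebra with $\norm Q\le2\Lambda$.

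Let $(e_j)$ be an orthonormal basis of $Z$, and put $g_j(t)=\overline{(f(t+1),e_j)}$. Then
\[
\Bigl(\int_1^\infty T_n(t)\Xi f(t)\,dt,\psi\Bigr)=\sum_j(\Xi e_j,Q\widetilde g_j),\qquad\sum_j|\widehat g_j(\omega)|^2=|\widehat f(-\omega)|^2.
\]
The Cauchy--Schwarz inequality and \eqref{eq:Bourgain} complete the proof.
\end{proof}

For contractions, Bourgain's theorem is not needed. A unitary dilation gives $|Q\widetilde g|^2\le\int|\widehat g|^2d\mu$ for a positive measure $\mu$ of mass at most one, and the lemma follows with constant $1$.

\section{A Time-Uniform Estimate for the Galerkin Wave Semigroup}\label{app:FEM}
The following is the standard Ritz projection argument, with attention to large times.

\begin{lemma}\label{lem:FEM}
Assume \eqref{eq:F1} and \eqref{eq:F2}. There is $c$, independent of $n$, such that
\[
\sup_{t\ge0}|(S_n(t)-S(t))\xi|\le c\,h_n^r\,|A^{r+\ell+2}\xi|\qquad\text{for all }\xi\in\mathcal D(A^{r+\ell+2}).
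\]
\end{lemma}
\begin{proof}
We have $\pi_n(f,g)=(R_nf,P_ng)$, where $P_n$ is the $X$-orthogonal projection onto $V_n$. Thus $\pi_n$ commutes with $\Theta$, and it suffices to prove the estimate for $\sA$ and $\sA_n$.

Let $(v,\dot v)=e^{t\sA}\xi$ and $(v_n,\dot v_n)=e^{t\sA_n}\pi_n\xi$. Put $\rho=v-R_nv$, $\vartheta=v_n-R_nv$ and $\delta=h_n^r|\sA^{r+\ell+2}\xi|$. The $j$th time derivative of $v$ is the first component of $e^{t\sA}\sA^j\xi$. Hence \eqref{eq:F1}, \eqref{eq:F2} and the boundedness of $\sA^{-1}$ give
\begin{equation}\label{eq:rho}
|\rho(t)|_V+|\dot\rho(t)|_V+|\ddot\rho(t)|_V\le c\,\delta(1+t)^{-3}.
\end{equation}
For $\varphi\in V_n$,
\[
(\ddot\vartheta,\varphi)_X+a(\dot\vartheta,\varphi)+(\vartheta,\varphi)_V=(\ddot\rho,\varphi)_X+a(\dot\rho,\varphi),
\]
with $\vartheta(0)=0$ and $\dot\vartheta(0)=P_n\dot\rho(0)$. Let $e^2=|\vartheta|_V^2+|\dot\vartheta|_X^2$. Take $\varphi=\dot\vartheta$ and use $|a(\dot\rho,\dot\vartheta)|\le a(\dot\vartheta,\dot\vartheta)+\frac14a(\dot\rho,\dot\rho)$. This gives
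\[
\frac{d}{dt}e^2\le2|\ddot\rho|_X\,e+\tfrac12a(\dot\rho,\dot\rho).
\]
Integrating and using \eqref{eq:rho}, we obtain $\sup_{[0,t]}e^2\le c\delta^2+c\delta\sup_{[0,t]}e$ for every $t$. So $e\le c\delta$ on $[0,\infty)$. Since $v_n-v=\vartheta-\rho$, the lemma follows from \eqref{eq:rho}.
\end{proof}

\end{document}
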